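# Islanding and Reconnection of Lossless Oscillator Networks: Conditions for Global Restoration via Open-Loop Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Islanding and reconnection are usually planned as two steps that may give up part of a network. This paper asks when repeated islanding and reconnection, with no other control, can return the entire network to a prescribed stable operating point with every line closed. We study connected lossless Kuramoto and swing networks with constant voltages, ideal breakers, at least three nodes, and natural frequencies that are not all equal. Without inertia, every stable operating point can be restored from every state, at any loading. One open-loop schedule then serves a compact set of initial states if and only if that set lies in an open cell of the phase torus. With arbitrary inertia and positive damping, we prove that if one free-running state of the fully islanded network can be restored, then every state can. In that case, for any distribution of the initial state, one open-loop schedule succeeds with probability arbitrarily close to one. When all nodes have inertia and the damping is sufficiently weak, this holds on every graph whose cuts carry less than $1/\pi$ of their capacity. For arbitrary inertia and damping, it holds on trees under the same bound, and for winding-free operating points of meshed networks under stronger explicit angle bounds. The constant $1/\pi$ cannot be increased on any graph. We bound the duration of the schedules only in a special case without inertia.

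## I. Introduction

A large disturbance can carry a power network, or another network of coupled oscillators, out of the region of attraction of its operating point. Opening and closing lines is one of the fastest available responses. It also gives little authority, since a breaker cannot choose the direction of the power flow on its line or raise the line's capacity.

Cheng and Clark [1] formulate this response as one islanding step followed by one reconnection step. A single decision must serve a whole set $Y$ of possible post-disturbance states, and islands that cannot be certified stable are abandoned. They leave synchronization requirements to future work. Their formulation raises a basic question: if the two steps may be repeated, when does anything have to be abandoned?

We study this question for lossless Kuramoto and swing networks with at least three nodes and nonidentical natural frequencies. The goal is *restoration*: after finitely many breaker operations all lines are closed, and all nodes converge to a stable operating point chosen in advance. Our contributions are the following.

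- For every inertia and positive damping, we reduce restoration from all states to restoration from a single free-running state of the fully islanded network. Whenever this is possible, it is also possible without measurements, with probability arbitrarily close to one (Theorem 2). The reason is that switching approximates the flow of every smooth vector field on the torus of relative phases (Theorem 1).

- Without inertia, we solve the problem completely. Every stable operating point can be restored from every state, and the only obstruction to serving a compact set $Y$ with one schedule is topological (Corollary 1). If the state is known and neighbors in some spanning tree have distinct frequencies, an explicit schedule has a duration that depends only on local parameters (Proposition 1).

- With inertia, we prove global restoration below the loading $1/\pi$ on trees for all damping (Theorem 3). The same bound suffices on every graph when all nodes have inertia and the damping is weak (Theorem 4). The constant is sharp on every graph (Theorem 5). Theorem 3 also covers meshed networks at all damping values under stronger angle conditions.

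We do not settle whether the bound $1/\pi$ suffices on meshed networks at intermediate damping.

Section II discusses earlier work, and Section III gives the model and background. Section IV states the problem. Section V develops open-loop restoration, Section VI treats inertia, and Section VII concludes.

## II. Related Work

Optimization-based islanding methods select one partition, possibly followed by one reconnection [1]–[3]. For a fixed topology, energy methods certify part of the region of attraction [4], [5]. Global synchronization results for a fixed topology restrict the parameters and do not select the final equilibrium [6]. Hybrid coupling rules synchronize first-order oscillators globally over a tree, but there the coupling function itself is designed [7].

The closest problem is the structural emergency control of Vu, Chatzivasileiadis, Chiang, and Turitsyn [8]. They steer a given fault-cleared state to the original operating point by adjusting susceptances or injections. Their procedure succeeds when a sequence of convex programs is feasible. Yang and Motter [9] show that the order and timing of line removals affect the outcome of a cascade. Steering and accessibility with inputs at the nodes are studied in [10], [11]. The recent account [12] describes the early work on transient switching of transmission lines as lacking a rigorous foundation. To our knowledge, no earlier result guarantees a return to a prescribed operating point from all states of a meshed network by switching alone.

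Several of our tools are classical. Recurrent drift and the enlargement of a family of vector fields come from geometric control [13]–[15]. Controlling many initial states at once through a rich Lie algebra is developed in [16], [17]. Slow motion along equilibria is the quasi-static method of [18]. Equal-area reasoning for switched transmission elements goes back at least to Kimbark [19], and periodic potentials are standard for pendulum-like systems [20]. Lemma 5 below is related to the fact that attractors of damped mechanical systems project onto the whole configuration space [21].

## III. Preliminaries

This section fixes the notation and the model, and states the results that we quote.

### A. Notation

The all-ones vector is $\mathbf 1$, and $\sin^+ s\triangleq\max\{\sin s,0\}$. Phases modulo a common rotation form the torus
$$\mathbb T\triangleq\mathbb R^N/(2\pi\mathbb Z^N+\mathbb R\mathbf 1).$$
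It has coordinates $\theta_i-\theta_N$, $i<N$, and tangent space $\mathfrak t\triangleq\mathbb R^N/\mathbb R\mathbf 1$. A *cell* is an open subset of $\mathbb T$ diffeomorphic to $\mathbb R^{N-1}$. The flow of a vector field $Z$ is written $\exp(tZ)$.

### B. Network and Switching Models

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph on $N$ nodes, with edges oriented arbitrarily. For $e=(i,j)$, let $b_e$ have entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. Let $B$ be the matrix with columns $b_e$, and let $\delta_e\triangleq b_e^T\theta$. The dynamics are
$$M\ddot\theta+D\dot\theta=P-\sum_{e\in\mathcal E}u_e(t)K_e\sin(\delta_e)\,b_e. \tag{1}$$
Here $K_e>0$, and $M$ and $D$ are diagonal with $M_i\ge0$ and $D_i>0$. Line $e$ is closed when $u_e=1$ and open when $u_e=0$. The model includes the Kuramoto model ($M=0$), the swing equations, and the structure-preserving model of Bergen and Hill [22].

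After passing to a rotating frame, we have $\mathbf 1^TP=0$. The natural frequencies are $\nu\triangleq D^{-1}P$. The following is assumed throughout.

**Assumption 1.** $N\ge3$ and $P\ne0$.

The condition $P\ne0$ says that the natural frequencies are not all equal. It cannot be dropped, because for $P=0$ no switching moves the in-phase rest state.

The state is $x=(\theta,\omega)\in\mathcal X$, where $\theta\in\mathbb T$ and $\omega$ lists $\dot\theta_i$ for the nodes with $M_i>0$. In products with $M$, the remaining entries play no role.

A *schedule* is a map $u:[0,T]\to\{0,1\}^{\mathcal E}$ with finitely many jumps. Each of its topologies can be obtained by an islanding followed by a reconnection. Its transition map $\Phi_u:\mathcal X\to\mathcal X$ is a diffeomorphism. A *relaxed control* is a piecewise continuous map $u:[0,T]\to[0,1]^{\mathcal E}$.

A *routing* is a vector $f\in\mathbb R^{\mathcal E}$ with $Bf=P$. With $\partial S$ denoting the edges between $S$ and its complement, the *cut loading* is
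$$\rho\triangleq\max_{\emptyset\ne S\subsetneq\mathcal V}\frac{\sum_{i\in S}P_i}{\sum_{e\in\partial S}K_e}.$$
By the max-flow min-cut theorem, $\rho$ is the least number for which some routing satisfies $|f_e|\le\rho K_e$ for all $e$.

### C. Results from Geometric Control

**Lemma 1** (Relaxation [15, Ch. 8]). *The endpoint of a trajectory of (1) from $x$ under a relaxed control is a limit of points $\Phi_{u_n}(x)$, where the $u_n$ are schedules.*

**Lemma 2** (Nagano [23]). *Let $\mathfrak g$ be a Lie algebra of analytic vector fields on an analytic manifold. Every point lies on a connected immersed analytic submanifold whose tangent space at each of its points $y$ is $\{Z(y):Z\in\mathfrak g\}$.*

**Lemma 3** (Recurrent drift [13], [14, Ch. 4]). *Let $X,Z_1,\dots,Z_m$ be analytic vector fields on a connected analytic manifold, whose Lie algebra spans every tangent space. Suppose that $X$ is complete and its recurrent points are dense. Then, for every $\epsilon>0$, the system $\dot x=X+\sum_jc_jZ_j$ can be steered between any two points by piecewise constant controls with $|c_j|\le\epsilon$.*

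## IV. Problem Formulation

We first define restoration and then describe the fully islanded network, through which our schedules pass.

### A. Problem Statement

Let $V(\theta)\triangleq-\sum_eK_e\cos\delta_e-P^T\theta$, which is defined locally on $\mathbb T$.

**Definition 1.** A *stable operating point* is a critical point $\theta^*$ of $V$ whose Hessian is positive definite on $\mathfrak t$. We write $\mathcal A$ for the region of attraction of $x^*\triangleq(\theta^*,0)$ when all lines are closed.

Fix a closed ball $\mathbb B$ about $\theta^*$ on which $V$ is strictly convex, and let $h\triangleq\min_{\partial\mathbb B}V-V(\theta^*)>0$. With all lines closed, the energy $\frac12\omega^TM\omega+V$ has derivative $-\dot\theta^TD\dot\theta$. By LaSalle's principle, $x^*$ is asymptotically stable, and the open set $\mathcal A$ contains
$$\mathcal N\triangleq\{x:\theta\in\operatorname{int}\mathbb B,\ \tfrac12\omega^TM\omega+V(\theta)-V(\theta^*)<h\}. \tag{2}$$
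The set $\mathcal N$ does not depend on $D$.

**Definition 2.** A schedule $u$ *restores* $Y\subseteq\mathcal X$ if $\Phi_u(Y)\subseteq\mathcal A$. The point $\theta^*$ is *globally restorable* if every state is restored by some schedule.

All lines are closed when the schedule ends. Thus no node is abandoned and no line is left open.

**Problem 1.** Given a stable operating point, determine whether it is globally restorable, and which sets $Y$ are restored by a single schedule.

### B. Free-Running States

When all lines are open, node $i$ approaches the frequency $\nu_i$. We call $\iota(\theta)\triangleq(\theta,\nu)\in\mathcal X$ a *free-running state*. The *asymptotic phase* of a state is
$$\Pi(x)\triangleq\theta+D^{-1}M(\omega-\nu)\in\mathbb T.$$
Let $v_e\triangleq D^{-1}b_e$. Along (1),
$$\frac{d}{dt}\Pi(x)=\nu-\sum_eu_eK_e\sin(\delta_e)\,v_e. \tag{3}$$

**Lemma 4.** *Let $\Phi^0_t$ be the flow with all lines open. There are times $t_n\to\infty$ such that, for every $s\in\mathbb R$, $\Phi^0_{t_n+s}(x)\to\iota(\Pi(x)+s\nu)$ uniformly on compact sets.*

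*Proof.* Since $\mathbb T$ is a compact group, there are $t_n\to\infty$ with $t_n\nu\to0$ in $\mathbb T$. With all lines open, $\omega-\nu$ decays exponentially, and (3) gives $\Pi(x(t))=\Pi(x)+t\nu$. ∎

## V. Open-Loop Restoration

This section shows that switching can deform the torus of free-running states by any smooth flow. We then reduce Problem 1 to a question about one trajectory.

### A. Maps Generated by Switching

Let $\mathcal F$ be the set of continuous maps $F:\mathbb T\to\mathbb T$ such that $\iota\circ F$ is a uniform limit of maps $\Phi_u\circ\iota$, with $u$ a schedule. This set is closed under uniform limits. It is also closed under composition, because each $\Phi_u$ is uniformly continuous near the compact set $\iota(\mathbb T)$.

**Theorem 1.** *Under Assumption 1, for all $M_i\ge0$ and $D_i>0$, the set $\mathcal F$ contains $\exp(tZ)$ for every smooth vector field $Z$ on $\mathbb T$ and every $t\in\mathbb R$.*

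*Proof.* See Appendix A. ∎

### B. Reduction to One State

**Theorem 2.** *Let Assumption 1 hold, and let $\theta^*$ be a stable operating point. The following are equivalent.*

*(i) Some free-running state is restored by some schedule.*

*(ii) The point $\theta^*$ is globally restorable.*

*(iii) Every compact $Y\subseteq\mathcal X$ such that $\Pi(Y)$ lies in a cell is restored by a single schedule.*

*(iv) For every Borel probability measure on $\mathcal X$ and every $\epsilon>0$, a single schedule restores a set of measure at least $1-\epsilon$.*

*Proof.* Applying (iv) to point masses gives (ii), and (ii) implies (i).

Assume (i), and let $u_0$ restore $\iota(\theta^0)$. Then $u_0$ restores the open neighborhood $O\triangleq\Phi_{u_0}^{-1}(\mathcal A)$ of that state. Let $Y$ be as in (iii), and identify the cell with $\mathbb R^{N-1}$. Choose a compactly supported vector field on the cell that equals $y\mapsto-y$ on a ball about the origin containing $\Pi(Y)$. Its flow shrinks $\Pi(Y)$ into an arbitrarily small neighborhood of a point. The flow of a constant field moves that point to $\theta^0$.

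By Theorem 1, some $F\in\mathcal F$ therefore satisfies $\iota(F(\Pi(Y)))\subseteq O$. By compactness, some schedule $u_1$ satisfies $\Phi_{u_1}(\iota(\Pi(Y)))\subseteq O$. Lemma 4 then gives $\Phi_{u_1}(\Phi^0_{t_n}(Y))\subseteq O$ for large $n$. Opening all lines for time $t_n$ and then applying $u_1$ and $u_0$ restores $Y$. This proves (iii).

Assume (iii). For each of the $N-1$ coordinates of $\mathbb T$, choose a value that this coordinate of $\Pi(x)$ takes with probability zero. The points of $\mathbb T$ that avoid all these values form an open cube, which is a cell. Its preimage under $\Pi$ has measure one, so it contains a compact set of measure at least $1-\epsilon$. This proves (iv). ∎

**Corollary 1.** *Let Assumption 1 hold, and let $\theta^*$ be a stable operating point.*

*(a) If $\frac12\sum_iM_i\nu_i^2<h$, then $\theta^*$ is globally restorable. In particular, this always holds when $M=0$.*

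*(b) If $M=0$, a compact set $Y\subseteq\mathbb T$ is restored by a single schedule if and only if it lies in a cell.*

*Proof.* In (a), the free-running state $\iota(\theta^*)$ lies in $\mathcal N$, so Theorem 2(i) holds.

In (b), $\Pi$ is the identity, and sufficiency is Theorem 2(iii). Conversely, suppose that $u$ restores $Y$. Compact subsets of $\mathcal A$ are attracted uniformly. We may therefore extend $u$, with all lines closed, until $\Phi_u(Y)$ lies in a small open ball about $\theta^*$. The preimage of this ball under the diffeomorphism $\Phi_u$ is a cell containing $Y$. ∎

### C. Restoration Time

The waiting times in Lemma 4 can be very long. Without inertia they can often be avoided when the state is known.

**Proposition 1.** *Let $M=0$. Suppose that $\mathcal G$ has a spanning tree of maximum degree $\Delta$ in which adjacent nodes have distinct natural frequencies. Let $\bar D\triangleq\max_iD_i$. For each tree edge $e=(i,j)$, define*
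$$\nu_e\triangleq|\nu_i-\nu_j|,\qquad \kappa_e\triangleq K_e\Big(\frac1{D_i}+\frac1{D_j}\Big),\qquad n_e\triangleq\Big\lceil\frac{2\pi\bar D(\nu_e+\kappa_e)}{K_e}\Big\rceil.$$
*Then any given state can be steered exactly to $\theta^*$ in time $T=\Delta\max_e(2\pi n_e/\nu_e)$. Before time $T$, only tree edges are closed, and edge $e$ is closed at most $n_e+1$ times.*

*Proof.* Orient the tree edges so that $b_e^T\nu>0$. With $q_e\triangleq\int_0^Tu_eK_e\sin\delta_e\,dt$, we have
$$\theta(T)=\theta(0)+T\nu-D^{-1}Bq.$$

We first choose $q$. Root the tree at a node $o$ and proceed from the leaves toward $o$. For each $i\ne o$, choose $q_e\in[-3\pi\bar D,-\pi\bar D]$ on its parent edge so that $\theta_i(T)=\theta_i^*$ modulo $2\pi$. The root is left with an error $\xi\in[-\pi,\pi]$. Add to $q$ the tree flow that distributes the amount $D_o\xi$ from $o$ to all nodes in proportion to $D_i$. All nodes then have the same error, so $\theta(T)=\theta^*$ in $\mathbb T$. Each $q_e$ changes by at most $\pi\bar D$, and hence $q_e\in[-4\pi\bar D,0]$.

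To realize $q$, split the tree into $\Delta$ matchings and give each a time slot of length $T/\Delta$. During its slot, close $e$ whenever $\sin\delta_e<0$, until the integral reaches $q_e$. Only two-node islands occur, so $\nu_e\le\dot\delta_e\le\nu_e+\kappa_e$. Each revolution of $\delta_e$ takes time at most $2\pi/\nu_e$ and lowers the integral by at least $2K_e/(\nu_e+\kappa_e)$. Thus $n_e$ revolutions suffice. ∎

## VI. Restoration with Inertia

With inertia, the free-running states can carry far more kinetic energy than $h$. All machines must then be braked so that they also arrive at the right phases. We first reach a state of rest by a topological argument, and then move from that state to $x^*$.

Let $\mathcal C$ be the closure of the set of states reachable by schedules from $\iota(\mathbb T)$. By continuity and Lemma 1, $\mathcal C$ is invariant under relaxed controls. Since $\mathcal A$ is open, Theorem 2 gives
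$$\mathcal C\cap\mathcal A\ne\emptyset\ \Longrightarrow\ \theta^*\text{ is globally restorable}. \tag{4}$$

### A. Reaching a State of Rest

A *profile* for line $e$ is a smooth $2\pi$-periodic function $\sigma_e:\mathbb R\to[0,1]$. Its *mean flow* is
$$f_e=\frac{K_e}{2\pi}\int_0^{2\pi}\sigma_e(s)\sin s\,ds.$$
A family of profiles is *balanced* if its mean flows form a routing. Each function $K_e\sigma_e(s)\sin s-f_e$ has a periodic primitive $U_e$, so $U(\theta)\triangleq\sum_eU_e(\delta_e)$ is defined on all of $\mathbb T$. For a balanced family, the feedback $u_e=\sigma_e(\delta_e)$ turns (1) into
$$M\ddot\theta+D\dot\theta=-\nabla U(\theta). \tag{5}$$

We have no control over which local minimum of $U$ attracts a trajectory of (5). The next lemma shows that the global *maximum* can always be approached at rest.

**Lemma 5.** *For every balanced family and every $\hat\theta\in\mathbb T$, there is a state $(\hat\theta,\omega)\in\mathcal C$ with*
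$$\tfrac12\omega^TM\omega\le\max U-U(\hat\theta).$$

*Proof.* Let $g_t(\theta)$ be the phase at time $t$ of the solution of (5) that starts at $\iota(\theta)$. The map $g_t:\mathbb T\to\mathbb T$ is homotopic to the identity. It has degree one and is therefore onto. So for every $t$, some solution that starts in $\iota(\mathbb T)$ has phase $\hat\theta$ at time $t$. Its endpoint belongs to $\mathcal C$.

The energy $H\triangleq\frac12\omega^TM\omega+U$ is bounded on $\iota(\mathbb T)$ and satisfies $\dot H=-\dot\theta^TD\dot\theta$. Fix $\epsilon>0$. While $H\ge\max U+\epsilon$, the kinetic energy is at least $\epsilon$, so $\dot H\le-c\epsilon$ for some $c>0$ depending only on $M$ and $D$. Hence, for large $t$, all solutions from $\iota(\mathbb T)$ satisfy $H\le\max U+\epsilon$.

The endpoint above then has kinetic energy at most $\max U-U(\hat\theta)+\epsilon$. Let $\epsilon\to0$ and use that $\mathcal C$ is closed. ∎

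### B. Arbitrary Damping

We place the maximum of $U$ by an equal-area condition on each line.

**Definition 3.** Let $0<r<1/\pi$ and $a\triangleq\arcsin r$. An angle $\hat\delta\in(a,\pi-a)$ is a *stopping angle* for $r$ if
$$2-\cos a-\cos\hat\delta\ \ge\ r(\pi+a+\hat\delta). \tag{6}$$

As $\hat\delta\uparrow\pi-a$, the two sides of (6) tend to $2$ and $2\pi r$. Stopping angles therefore exist for every $r\in(0,1/\pi)$.

**Lemma 6.** *Let $f$ be a routing with $0\le f_e<K_e/\pi$ for all $e$. Suppose that $b_e^T\hat\theta$ is a stopping angle for $f_e/K_e$ whenever $f_e>0$. Then $(\hat\theta,0)\in\mathcal C$.*

*Proof.* Use the zero profile on edges with $f_e=0$. For any other edge, put $r=f_e/K_e$, $a=\arcsin r$, $\hat\delta=b_e^T\hat\theta$, and
$$J(s)\triangleq\int_0^s(\sin^+\tau-r)\,d\tau.$$
The function $J$ increases on $[a,\pi-a]$ modulo $2\pi$, decreases elsewhere, and gains $2-2\pi r>0$ per period. Its maximum on $(-\infty,a]$ is thus $J(-\pi-a)$. Condition (6) says that $J(\hat\delta)\ge J(-\pi-a)$. Hence $J(s)\le J(\hat\delta)$ for all $s\le\hat\delta$.

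Choose $s_1\in(\hat\delta-2\pi,\hat\delta)$ with $\int_{s_1}^{\hat\delta}\sin^+\tau\,d\tau=2\pi r$. On $(\hat\delta-2\pi,\hat\delta]$, let $\sigma^0$ be the indicator of $\{s>s_1,\ \sin s>0\}$. Its mean flow is $f_e$. Normalize the associated periodic primitive to vanish at both ends of this interval. It decreases on $[\hat\delta-2\pi,s_1]$ and equals $K_e(J(s)-J(\hat\delta))\le0$ on $[s_1,\hat\delta]$. It is therefore maximal at $\hat\delta$.

Since $2\pi r<2$, there are smooth profiles arbitrarily close to $\sigma^0$ in $L^1$ with mean flow at least $f_e$. Scaling them by a factor close to one makes the mean flow exactly $f_e$. We obtain balanced families for which $\max U-U(\hat\theta)$ is arbitrarily small. Lemma 5 and the closedness of $\mathcal C$ give the result. ∎

**Lemma 7.** *Let $f\ge0$ be a routing with support $A$, and let $\theta^0,\theta^1\in\mathbb R^N$. Suppose that $K_e\sin\delta_e>f_e$ for all $e\in A$ along the segment from $\theta^0$ to $\theta^1$. Suppose also that $D(\theta^1-\theta^0)$ sums to zero on each component of $(\mathcal V,A)$. If $(\theta^0,0)\in\mathcal C$, then $(\theta^1,0)\in\mathcal C$.*

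*Proof.* Put $y=\theta^1-\theta^0$. Let $s:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. Consider
$$\theta(t)=\theta^0+s(t/T)\,y+c(t),\qquad 0\le t\le T.$$
On each component $Q$, the vector $c$ takes the common value $c_Q$ defined by $c_Q(0)=0$ and
$$\Big(\sum_{i\in Q}M_i\Big)\dot c_Q+\Big(\sum_{i\in Q}D_i\Big)c_Q=-\frac{s'(t/T)}{T}\sum_{i\in Q}M_iy_i.$$
If $Q$ has no inertia, then $c_Q=0$. In either case $c$, $\dot c$, and $\ddot c$ are $O(1/T)$ uniformly.

The vector $M\ddot\theta+D\dot\theta$ is $O(1/T)$ and sums to zero on each component. It therefore equals $-Bg(t)$ for some continuous $g=O(1/T)$ supported on $A$. For large $T$, set $u_e=(f_e+g_e)/(K_e\sin\delta_e)$ on $A$ and $u_e=0$ elsewhere. This is a relaxed control, since $c$ does not affect the angles on $A$. It generates $\theta(t)$, which starts at $(\theta^0,0)$ and ends within $O(1/T)$ of $(\theta^1,0)$. ∎

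Call an operating point *winding-free* if it has a representative $\theta^*\in\mathbb R^N$ whose line angles $\delta_e^*=b_e^T\theta^*$ satisfy $\delta_{\max}\triangleq\max_e|\delta_e^*|<\pi/2$. Let $\beta$ be the largest number of independent cycles in a biconnected component of $\mathcal G$. On a tree, $\beta=0$ and every stable operating point is winding-free.

**Theorem 3.** *Let Assumption 1 hold. Let $\theta^*$ be a winding-free stable operating point that satisfies one of the following conditions.*

*(a) $\sin\delta_{\max}<\dfrac1{\pi(\beta+1)}$.*

*(b) Every nonzero line angle satisfies $|\delta_e^*|\ge5\delta_{\max}^2$, in radians.*

*Then $\theta^*$ is globally restorable for all $M_i\ge0$ and $D_i>0$. In particular, this holds on every tree with $\rho<1/\pi$.*

*Proof.* Orient the edges so that $\delta^*_e\ge0$. Then $f_e^*\triangleq K_e\sin\delta_e^*$ is a nonnegative routing. Let $A^*$ be its support, and put $\lambda\triangleq\pi/(2\delta_{\max})>1$.

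Obtain $\theta^1$ from $\lambda\theta^*$ by adding a constant on each component of $(\mathcal V,A^*)$, chosen so that $D(\theta^1-\theta^*)$ sums to zero on that component. For $s\in(0,1]$ and $e\in A^*$, the line angle at $\theta^*+s(\theta^1-\theta^*)$ lies in $(\delta_e^*,\pi/2]$. If $(\theta^1,0)\in\mathcal C$, then Lemma 7 and the limit $s\downarrow0$ give $x^*\in\mathcal C$, and (4) applies. It remains to prove that $(\theta^1,0)\in\mathcal C$.

*Case (b).* The condition forces $\delta_{\max}\le1/5$, so $\sin\delta_e^*<1/\pi$. We have $1-\cos s\ge(2s/\pi)^2$ on $[0,\pi/2]$. Hence, for $e\in A^*$,
$$1-\cos(\lambda\delta_e^*)\ge\frac{(\delta_e^*)^2}{\delta_{\max}^2}\ge5\delta_e^*\ge\Big(\pi+\frac15+\frac\pi2\Big)\sin\delta_e^*.$$
Thus $\lambda\delta_e^*$ is a stopping angle for $f_e^*/K_e$, and Lemma 6 applies with $\hat\theta=\theta^1$.

*Case (a).* The phases decrease strictly along the edges of $A^*$, so $A^*$ has no directed cycle. The nonnegative routings supported on $A^*$ therefore form a bounded polytope, whose vertices are supported on forests. Every cycle lies in one biconnected component, so this polytope is a product with one factor of dimension at most $\beta$ for each such component.

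By Carathéodory's theorem, in each factor $f^*$ is a convex combination of at most $\beta+1$ vertices. Choose a vertex of largest weight in each factor. This gives a routing $f$, supported on a forest $A\subseteq A^*$, with $0\le f\le(\beta+1)f^*$. In particular, $r_e\triangleq f_e/K_e<1/\pi$.

Since $A$ is a forest, we can choose $\hat\theta$ so that $b_e^T\hat\theta$ is a stopping angle for $r_e$ on every $e\in A$. The free constant on each component of $(\mathcal V,A)$ can be chosen so that $D(\theta^1-\hat\theta)$ sums to zero there. Lemma 6 gives $(\hat\theta,0)\in\mathcal C$.

Finally, $\delta_{\max}\le\frac\pi2\sin\delta_{\max}<1/(\beta+1)$. For $e\in A$, this yields
$$\sin(\lambda\delta_e^*)\ge\delta_e^*/\delta_{\max}>(\beta+1)\sin\delta_e^*\ge r_e.$$
So the angles of both $\hat\theta$ and $\theta^1$ on $e$ lie in $(\arcsin r_e,\pi-\arcsin r_e)$. Lemma 7 gives $(\theta^1,0)\in\mathcal C$.

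On a tree the routing is unique, so $\rho=\sin\delta_{\max}$, and the last claim is case (a). ∎

Condition (b) does not involve the size or the topology of the network.

### C. Weak Damping

For weak damping the cut condition alone suffices, on every graph. The operating point may have loop flows and heavily loaded individual lines.

Suppose that all $M_i>0$. Equation (1) with $D=0$ leaves invariant the connected manifold
$$\mathcal X_0\triangleq\{x\in\mathcal X:\mathbf 1^TM\omega=0\}.$$

**Lemma 8.** *Let Assumption 1 hold, let all $M_i>0$, and let $\rho<1/\pi$. Then (1) with $D=0$ can be steered between any two states of $\mathcal X_0$ by a relaxed control.*

*Proof.* See Appendix B. ∎

**Theorem 4.** *Let Assumption 1 hold, let all $M_i>0$, and let $\rho<1/\pi$. For every stable operating point $\theta^*$ there is $d>0$, depending on $\mathcal G$, $K$, $P$, $M$, and $\theta^*$, such that $\theta^*$ is globally restorable whenever $0<D_i\le d$ for all $i$.*

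*Proof.* Take a routing with $|f_e|<K_e/\pi$. As $k$ ranges over $\mathbb R$, the mean flow of the profile
$$\sigma_e(s)=\frac1{1+\exp(-k\sin s)} \tag{7}$$
takes every value in $(-K_e/\pi,K_e/\pi)$. Hence there is a balanced family of this form. Let $\hat\theta$ maximize its potential $U$. Neither $U$ nor $\hat\theta$ depends on $D$, and Lemma 5 gives $(\hat\theta,0)\in\mathcal C$ for every positive $D$.

By Lemma 8, some relaxed control on a finite interval steers the undamped system from $(\hat\theta,0)$ to $x^*$. By continuous dependence on parameters, for all small $D$ the same control steers $(\hat\theta,0)$ into the set $\mathcal N$ of (2). Thus $\mathcal C$ meets $\mathcal A$, and (4) applies. ∎

### D. Sharpness

**Theorem 5.** *Fix any connected graph with $N\ge3$, any capacities $K_e>0$, and any $r\in(1/\pi,1)$. There are injections with $\rho=r$ and a winding-free stable operating point with $\sin\delta_{\max}=r$ for which the following holds. For any $M$ with $M_1>0$, any $D_2,\dots,D_N>0$, and all sufficiently small $D_1>0$, no free-running state can be restored.*

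*Proof.* Let $\theta_1^*=\arcsin r$ and $\theta_j^*=0$ for $j\ne1$, and define $P=\sum_eK_e\sin(\delta_e^*)b_e$. This is a winding-free stable operating point. With $k\triangleq\sum_jK_{1j}$, where $j$ runs over the neighbors of node $1$, we have $P_1=rk$ and $\rho=r$.

Start the nodes $j\ne1$ that have inertia at rest. The right side of (1) is bounded, so $|\dot\theta_j|\le R$ for all $j\ne1$ and all time. The constant $R>0$ does not depend on $D_1$ or on the switching.

Let $g$ be a periodic primitive of $\sin^+s-1/\pi$, so that $|g'|\le1$. Put $\eta\triangleq r-1/\pi$ and
$$L\triangleq\tfrac12M_1\omega_1^2+\sum_jK_{1j}\,g(\theta_1-\theta_j).$$
We have $u\sin s\le\sin^+s$ for $u\in[0,1]$. Hence, whenever $\omega_1>0$,
$$\dot L\ge\omega_1(\eta k-D_1\omega_1)-kR.$$

Since $g$ is bounded, we can choose $L_0$ such that $L\ge L_0$ implies $|\omega_1|>2R/\eta$. On the level set $L=L_0$ we have $|\omega_1|\le\Omega$ for some constant $\Omega$. If $D_1\le\eta k/(2\Omega)$, then $\dot L>0$ wherever $L=L_0$ and $\omega_1>0$.

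A trajectory that starts with $L>L_0$ and $\omega_1>0$ therefore keeps $\omega_1>2R/\eta$ forever, under any switching. So $\theta^*$ is not globally restorable. By Theorem 2, no free-running state can be restored. ∎

All the damping coefficients in Theorem 5 can be arbitrarily small. Hence $1/\pi$ cannot be increased in Theorem 4 on any graph, nor in Theorem 3 on any tree. This does not say that every injection with $\rho>1/\pi$ fails, as Corollary 1(a) shows.

## VII. Conclusion

We studied when repeated islanding and reconnection can fully restore a lossless oscillator network with at least three nodes and nonidentical frequencies. Without inertia this is always possible, and the compact uncertainty sets that admit a single schedule are exactly those contained in a cell. With inertia, global restoration is equivalent to restoration from one free-running state. It holds below the sharp cut loading $1/\pi$ on trees for all damping, and on all graphs when every node has inertia and the damping is weak.

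It remains open whether $\rho<1/\pi$ suffices on meshed networks for all damping. Outside Proposition 1, we have no bound on the duration of a schedule or on its number of operations. Such bounds would be needed in practice, as would a treatment of losses, voltage dynamics, and frequency limits.

## References

[1] S. Cheng and A. Clark, "Controlled islanding and reconnection with stability guarantees via submodular optimization," arXiv:2609.12335, 2026.

[2] Z. Liu, A. Clark, L. Bushnell, D. Kirschen, and R. Poovendran, "Controlled islanding via weak submodularity," arXiv:1803.05042, 2018.

[3] L. Niu, D. Sahabandu, A. Clark, and R. Poovendran, "A hybrid submodular optimization approach to controlled islanding with post-disturbance stability guarantees," arXiv:2302.10308, 2023.

[4] Y.-P. Choi and Z. Li, "On the region of attraction of phase-locked states for swing equations on connected graphs with inhomogeneous dampings," arXiv:1610.08437, 2016.

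[5] M. Chertkov, "When gigawatts of computational load disappear: Cycle-space certificates for grid synchronization and transient stability," arXiv:2609.27989, 2026.

[6] J. Schiffer, D. Efimov, and R. Ortega, "Global synchronization analysis of droop-controlled microgrids: A multivariable cell structure approach," *Automatica*, vol. 109, 2019.

[7] S. Mariano, R. Bertollo, R. Postoyan, and L. Zaccarian, "Hybrid coupling rules for leaderless heterogeneous oscillators: Uniform global asymptotic and finite-time synchronization," arXiv:2308.13155, 2023.

[8] T. L. Vu, S. Chatzivasileiadis, H.-D. Chiang, and K. Turitsyn, "Structural emergency control paradigm," *IEEE J. Emerg. Sel. Topics Circuits Syst.*, vol. 7, no. 3, 2017.

[9] Y. Yang and A. E. Motter, "Cascading failures as continuous phase-space transitions," *Phys. Rev. Lett.*, vol. 119, 2017.

[10] S. Sastry and P. Varaiya, "Hierarchical stability and alert state steering control of interconnected power systems," Memo. UCB/ERL M79/81, Univ. California, Berkeley, 1979.

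[11] E. Barany, S. Schaffer, K. Wedeward, and S. Ball, "Nonlinear controllability of singularly perturbed models of power flow networks," in *Proc. IEEE Conf. Decision and Control*, 2004.

[12] T. Han, Y. Xu, and D. J. Hill, "Power grid topology control," arXiv:2606.06995, 2026.

[13] B. Bonnard, "Contrôlabilité des systèmes non linéaires," *C. R. Acad. Sci. Paris*, vol. 292, 1981.

[14] V. Jurdjevic, *Geometric Control Theory*. Cambridge Univ. Press, 1997.

[15] A. A. Agrachev and Y. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[16] A. A. Agrachev and M. Caponigro, "Controllability on the group of diffeomorphisms," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 26, 2009.

[17] A. Agrachev and A. Sarychev, "Control on the manifolds of mappings with a view to the deep learning," *J. Dyn. Control Syst.*, vol. 28, 2022.

[18] J.-M. Coron and E. Trélat, "Global steady-state controllability of one-dimensional semilinear heat equations," *SIAM J. Control Optim.*, vol. 43, 2004.

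[19] E. W. Kimbark, "Improvement of system stability by switched series capacitors," *IEEE Trans. Power App. Syst.*, vol. 85, 1966.

[20] G. A. Leonov, D. V. Ponomarenko, and V. B. Smirnova, *Frequency-Domain Methods for Nonlinear Analysis*. World Scientific, 1996.

[21] S. Marò and A. Sorrentino, "Aubry–Mather theory for conformally symplectic systems," *Commun. Math. Phys.*, vol. 354, 2017.

[22] A. R. Bergen and D. J. Hill, "A structure preserving model for power system stability analysis," *IEEE Trans. Power App. Syst.*, vol. 100, 1981.

[23] T. Nagano, "Linear differential systems with singularities and an application to transitive Lie algebras," *J. Math. Soc. Japan*, vol. 18, 1966.

## Appendix

This appendix contains the two Lie-algebraic arguments.

### A. Proof of Theorem 1

We begin with a consequence of connectivity. Let $\mathfrak t_{\mathbb C}$ be the complexification of $\mathfrak t$.

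**Lemma 9.** *Let $W$ be a nonzero subspace of $\mathfrak t$ or of $\mathfrak t_{\mathbb C}$. Suppose that $v_e\in W$ whenever $b_e^Tw\ne0$ for some $w\in W$. Then $W$ is the whole space.*

*Proof.* A nonzero $w\in W$ has $b_e^Tw\ne0$ for some $e$, so $v_e\in W$. If another edge $e'$ meets $e$ at node $i$, then $b_{e'}^Tv_e=\pm1/D_i\ne0$, so $v_{e'}\in W$. By connectivity, $W$ contains every $v_e$. These vectors span $\{v:\mathbf 1^TDv=0\}$, which is a complement of $\mathbf 1$. ∎

*Proof of Theorem 1.* Let $\mathcal S$ be the set of smooth vector fields $Z$ with $\exp(tZ)\in\mathcal F$ for all $t\ge0$, and let $\mathcal L\triangleq\mathcal S\cap(-\mathcal S)$. We must show that $\mathcal L$ contains every smooth field.

*Step 1: closure properties.* Suppose that $F_\tau\in\mathcal F$, that $Z$ is smooth, and that
$$F_\tau(\theta)=\theta+\tau Z(\theta)+o(\tau) \tag{8}$$
uniformly as $\tau\downarrow0$. By the convergence of Euler's method, the $n$-fold iterate of $F_{t/n}$ tends uniformly to $\exp(tZ)$. Hence $Z\in\mathcal S$.

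Applying this to compositions of two flows shows that $\mathcal S$ is a convex cone. Applying it to commutators of flows of duration $\sqrt\tau$ shows that $\mathcal L$ is a Lie algebra. By Grönwall's inequality, a smooth uniform limit of fields in $\mathcal L$ lies in $\mathcal L$. Finally, if $w\in\mathcal L$ is constant and $Z\in\mathcal S$, then conjugation by translations gives $Z(\cdot+sw)\in\mathcal S$ for all $s\in\mathbb R$.

*Step 2: the generators.* Lemma 4 gives $\nu\in\mathcal L$. Let $u$ close only line $e$, for a time $\tau$. By Lemma 4, the map $F_\tau\triangleq\Pi\circ\Phi_u\circ\iota$ belongs to $\mathcal F$. During this pulse the phases move by $O(\tau)$. By (3), $F_\tau$ therefore satisfies (8) with $Z=\nu-K_e\sin(\delta_e)v_e$. Adding $-\nu$ and rescaling, we get $-\sin(\delta_e)v_e\in\mathcal S$.

*Step 3: constant fields.* The constant fields in $\mathcal L$ form a subspace $W\subseteq\mathfrak t$. It contains $\nu$, which is nonzero in $\mathfrak t$ by Assumption 1.

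Suppose that $w\in W$ and $b_e^Tw\ne0$. Translating along $w$ gives $-\sin(\delta_e+\alpha)v_e\in\mathcal S$ for every $\alpha$. Hence $\sin(\delta_e)v_e$ and $\cos(\delta_e)v_e$ lie in $\mathcal L$. Their bracket is $\pm(b_e^Tv_e)v_e$, so $v_e\in W$.

Lemma 9 gives $W=\mathfrak t$. It follows that $\sin(\delta_e)v_e$ and $\cos(\delta_e)v_e$ lie in $\mathcal L$ for every $e$.

*Step 4: all Fourier modes.* The characters of $\mathbb T$ are $\chi_k(\theta)=\exp(\mathrm i\,k^T\theta)$, where $k\in\mathbb Z^N$ and $\mathbf 1^Tk=0$. Let $W_k$ be the space of $w\in\mathfrak t_{\mathbb C}$ such that $\chi_kw$ lies in the complexification of $\mathcal L$. By Step 3, $W_0=\mathfrak t_{\mathbb C}$ and $v_e\in W_{\pm b_e}$. The bracket is
$$[\chi_kv,\chi_lw]=\mathrm i\,\chi_{k+l}\big((l^Tv)w-(k^Tw)v\big).$$

Fix an edge, write $b=b_e$ and $v=v_e$, and let $w\in W_l$. Bracketing with $\chi_{\pm b}v$ gives
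$$z_\pm\triangleq(l^Tv)w\mp(b^Tw)v\in W_{l\pm b}. \tag{9}$$
Bracketing $\chi_{-b}v$ with $\chi_{l+b}z_+$ shows that $W_l$ contains
$$\big((l+b)^Tv\big)z_++(b^Tz_+)v=\big((l+b)^Tv\big)(l^Tv)\,w-2(b^Tv)(b^Tw)\,v.$$
Since $b^Tv>0$, we get $v\in W_l$ whenever $b^Tw\ne0$. By Lemma 9, each $W_l$ is either zero or all of $\mathfrak t_{\mathbb C}$.

Suppose that $W_l=\mathfrak t_{\mathbb C}$. The map $w\mapsto z_\pm$ in (9) is a multiple of the identity plus a map of rank one. It is nonzero because $\dim\mathfrak t_{\mathbb C}=N-1\ge2$. Hence $W_{l\pm b}=\mathfrak t_{\mathbb C}$.

Since $\mathcal G$ is connected, the vectors $b_e$ generate the lattice of characters. Starting from $W_0$, we obtain $W_k=\mathfrak t_{\mathbb C}$ for every $k$. So $\mathcal L$ contains all real trigonometric polynomial fields and, by Step 1, all smooth fields. ∎

### B. Proof of Lemma 8

Take a balanced family of the form (7). Its profiles are analytic and take values in $[\epsilon,1-\epsilon]$ for some $\epsilon>0$. Set $u_e=\sigma_e(\delta_e)+c_e$ with $|c_e|\le\epsilon$. On $\mathcal X_0$, the undamped system becomes $\dot x=X+\sum_ec_eZ_e$, where
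$$X=(\omega,-M^{-1}\nabla U),\qquad Z_e=-K_e\sin(\delta_e)\,z_e,\qquad z_e\triangleq(0,M^{-1}b_e).$$

The field $X$ preserves volume and the energy $\frac12\omega^TM\omega+U$, whose sublevel sets are compact. So $X$ is complete, and its recurrent points are dense by Poincaré's recurrence theorem. By Lemma 3, it suffices to show that the Lie algebra generated by $X$ and the $Z_e$ has full rank everywhere.

Let $O$ be the submanifold given by Lemma 2 through an arbitrary point. Let $A$ be the set of edges for which $\sin\delta_e$ does not vanish identically on $O$. We make two observations.

- If $e\in A$, then by analyticity $\sin\delta_e\ne0$ on a dense subset of $O$. Hence $z_e$ is tangent to $O$ everywhere.
- If $e\notin A$, then $\delta_e$ is constant on $O$. Its derivative along $X$, namely $b_e^T\omega$, therefore vanishes on $O$.

Suppose that $A$ is empty. Then $B^T\omega=0$ on $O$, and so $\omega=0$ on $O$. But the $\omega$-component of $X$ on $O$ would be $M^{-1}P\ne0$, which contradicts tangency.

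Suppose next that an edge $e'\notin A$ meets an edge $e\in A$ at node $i$. The derivative of $b_{e'}^T\omega$ along $z_e$ is $b_{e'}^TM^{-1}b_e=\pm1/M_i\ne0$, again a contradiction. Since $\mathcal G$ is connected, $A=\mathcal E$.

Thus every $z_e$ is tangent to $O$, and so is every bracket $[z_e,X]=(M^{-1}b_e,0)$. The vectors $M^{-1}b_e$ span $\{w:\mathbf 1^TMw=0\}$, which is a complement of $\mathbf 1$. These fields therefore span the tangent space of $\mathcal X_0$, so $O$ has full dimension and the rank condition holds. ∎
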